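\documentclass[11pt]{amsart}
\usepackage{amssymb,a4wide,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Field}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Span}{span}

\title[The limits of hyperstability]{The Limits of Hyperstability for Gyroscopic and Hermitian Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

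\begin{document}

\begin{abstract}
Szyma\'nski and Wojtylak proved that a regular polynomial $\mu^2R_2+\mu(J+R_1)+R_0$, with $J$ skew-Hermitian and $R_0,R_1,R_2$ positive semi-definite, is hyperstable with respect to the open right half-plane. For positive definite $R_2$ we determine exactly how far the assumption on the Hermitian matrix $R_0$ can be relaxed. If moreover the coefficients are real, hyperstability forces every negative eigenvalue of $R_2^{-1}R_0$ to have even multiplicity. We then turn to Hermitian polynomials and the open upper half-plane. Among monic complex Hermitian quadratics with distinct real eigenvalues and a given sign characteristic, the hyperstable ones have real codimension exactly twice the number of inversions of the sign sequence. In every degree $d\geq2$ we find the sign characteristics for which hyperstability occurs with positive measure. In particular, outside a null set, a Hermitian polynomial with positive definite leading coefficient is hyperstable only if it is hyperbolic.
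\end{abstract}

\maketitle

{\footnotesize
\noindent\textbf{Keywords}: matrix polynomial, hyperstability, gyroscopic stabilisation, sign characteristic, hyperbolic polynomial.

\noindent\textbf{MSC2020}: 15A18, 15A22, 15B57, 30C15, 70J25.\par}

\section{Introduction}

Let $P(\lambda)=\lambda^dA_d+\dots+A_0$ be an $n\times n$ matrix polynomial and let $D\subseteq\Comp$. One calls $P(\lambda)$ \emph{stable} with respect to $D$ if it is invertible at every point of $D$. Szyma\'nski and Wojtylak \cite{SW} call it \emph{hyperstable} with respect to $D$ if
\begin{equation}\label{HS}
\text{for every } x\in\Comp^n\setminus\{0\}\text{ there is } y\in\Comp^n\text{ such that } y^*P(\lambda)x\text{ has no zeros in } D.
\end{equation}
They showed that versions of the Gauss--Lucas and polarisation theorems, which fail for stable matrix polynomials, hold for hyperstable ones. The choice $y=x$ works for all $x$ precisely when the numerical range of $P(\lambda)$ misses $D$. Thus \eqref{HS} lies between a numerical range condition and stability, and one would like to know which of the two it is closer to.

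A test case is the polynomial
\begin{equation}\label{mech}
L(\mu)=\mu^2R_2+\mu(J+R_1)+R_0,\qquad J^*=-J,\quad R_2\geq0,\quad R_1\geq0,\quad R_0^*=R_0,
\end{equation}
which describes a mechanical system with gyroscopic forces $J$ and damping $R_1$. By \cite[Theorem 7.3]{SW}, if $L(\mu)$ is regular and $R_0\geq0$, then it is hyperstable with respect to the open right half-plane. For stability the assumption $R_0\geq0$ is far from necessary. If $R_2>0$ and $R_0$ are real and invertible and $R_1=0$, a stabilising real $J$ exists whenever $R_0$ has an even number of negative eigenvalues. This is the gyroscopic stabilisation of Thomson and Tait \cite{TT}, see also \cite{BLM}. We ask how much of it survives for hyperstability.

Our first result answers this completely for $R_2>0$. Theorem~\ref{main} gives a necessary and sufficient condition in terms of the analytic eigenvalue branches of the undamped system. For real coefficients it implies that \emph{each} negative eigenvalue of $R_2^{-1}R_0$ must have even multiplicity (Corollary~\ref{even}). Hence, for real systems with $R_2>0$ in which $R_2^{-1}R_0$ has simple eigenvalues, the assumption $R_0\geq0$ cannot be weakened at all. There are nevertheless hyperstable systems with indefinite $R_0$ which do not split into smaller ones (Example~\ref{three}).

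Next, we measure how rare such systems are. Without damping, a rotation of the variable turns \eqref{mech} into a polynomial with Hermitian coefficients, and the right half-plane into the upper one. The monic Hermitian quadratics with $2n$ distinct real eigenvalues are all stable, and they fall into open classes labelled by the sign characteristic. Theorem~\ref{codim} computes the codimension of the hyperstable polynomials in every class. It equals the number of inversions of the sign sequence in the real symmetric case, and twice that number in the complex case. The same theorem identifies the classes containing an irreducible hyperstable polynomial.

Finally, we consider Hermitian polynomials of any degree $d\geq2$ with $nd$ distinct real eigenvalues. By Theorem~\ref{anti}, exactly $2^n$ sign sequences, the antiperiodic ones, carry a set of hyperstable polynomials of positive measure. For a positive definite leading coefficient only one of them remains. In that case hyperstability with respect to the upper half-plane agrees almost everywhere with the numerical range condition (Corollary~\ref{ae}).

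Later work has shown that hyperstability does not imply the Sz\'asz inequality of \cite{SW}, see \cite{PSW}, and has carried the notion over to quaternion matrices \cite{BHJ}. We are not aware of earlier necessary conditions for hyperstability tailored to the classes above. Hermitian polynomials with real spectrum have a large literature \cite{AT,LMM,Mar}, and the description of the sign characteristic by analytic branches is due to Gohberg, Lancaster and Rodman \cite{GLR}. Closest to our last section is the paper of Gurvits and Rodman \cite{GR}, who study $\det(P(\lambda)+tP'(\lambda))$ for hyperbolic $P(\lambda)$. We argue in the opposite direction, from this determinant to hyperbolicity.

Section~\ref{sPrel} collects notation and the known results that we use. The criterion for \eqref{mech} is proved in Section~\ref{sQuad}, the codimensions are computed in Section~\ref{sCodim}, and Section~\ref{sAll} treats arbitrary degree.

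\section{Preliminaries}\label{sPrel}

We write $H=\{\lambda\in\Comp:\im\lambda>0\}$. When no set is named, stability and hyperstability refer to $H$. Both are unchanged if the polynomial is multiplied on either side by a constant invertible matrix. We need the following case of \cite[Theorem 6.2]{SW}, a consequence of the Grace--Walsh--Szeg\H{o} theorem.

\begin{theorem}\label{polar}
If $\lambda^2A_2+\lambda A_1+A_0$ is hyperstable, then $z_1z_2A_2+\frac{z_1+z_2}2A_1+A_0$ is invertible for all $z_1,z_2\in H$.
\end{theorem}

Let $\Field$ be $\Real$ or $\Comp$. A matrix polynomial is \emph{Hermitian over $\Field$} if its coefficients are Hermitian matrices with entries in $\Field$. For such a polynomial, Rellich's theorem \cite[Chapter II, \S6]{Kato} provides real analytic functions $\phi_j:\Real\to\Real$ and $u_j:\Real\to\Field^n$, $j=1,\dots,n$, with
\[
P(t)u_j(t)=\phi_j(t)u_j(t),\qquad u_j(t)^*u_k(t)=\delta_{jk},\qquad t\in\Real.
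\]
We call $\phi_1,\dots,\phi_n$ the \emph{branches} of $P(\lambda)$. They are unique up to numbering, and they may cross. The functions $\phi_j$ and $u_j$ extend holomorphically to a neighbourhood of $\Real$. Differentiating the first identity gives
\begin{equation}\label{der}
u_k(t)^*P'(t)u_j(t)=\delta_{jk}\phi_j'(t)\qquad\text{whenever }\phi_j(t)=\phi_k(t).
\end{equation}

\begin{definition}
Let $P(\lambda)$ be Hermitian of degree $d$. If it has $nd$ distinct real eigenvalues $\lambda_1<\dots<\lambda_{nd}$, with eigenvectors $x_1,\dots,x_{nd}$, its \emph{sign sequence} $\eps=(\eps_1,\dots,\eps_{nd})$ is given by $\eps_k=\operatorname{sign}x_k^*P'(\lambda_k)x_k$. The polynomial is \emph{hyperbolic} if $A_d>0$ and $x^*P(\lambda)x$ has $d$ distinct real zeros for every $x\neq0$.
\end{definition}

Since $\det P(t)=\prod_j\phi_j(t)$, exactly one branch vanishes at $\lambda_k$, and this zero is simple. By \eqref{der}, $\eps_k=\pm1$ is the sign of its slope. So the number of negative eigenvalues of the matrix $P(t)$ changes by $-\eps_k$ as $t$ increases through $\lambda_k$.

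Three standard facts will be used repeatedly. The first is Hurwitz's theorem: a locally uniform limit of zero-free holomorphic functions on a domain in $\Comp^k$ is zero-free or identically zero. The second concerns a Hermitian matrix $X$ whose kernel $U$ has dimension $m$. If $Y_s\to Y$ as $s\downarrow0$, then
\begin{equation}\label{compr}
s^{-m}\det(X+sY_s)\longrightarrow\kappa\det Y_U,
\end{equation}
where $Y_U$ is the compression of $Y$ to $U$ and $\kappa$ is the product of the nonzero eigenvalues of $X$. The convergence is locally uniform in parameters if that of $Y_s$ is. The third is the following.

\begin{lemma}\label{crit}
Let $h$ be holomorphic and nonconstant near $t\in\Real$, real on the real axis, and let $h'(t)=0$. Then $\im h$ takes positive, negative and zero values at points of $H$ arbitrarily close to $t$.
\end{lemma}

\begin{proof}
We have $\im h(t+re^{\ii\theta})=ar^k\sin k\theta+O(r^{k+1})$ with $a\neq0$ and $k\geq2$, and $\sin k\theta$ changes sign on $(0,\pi)$.
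\end{proof}

\section{Hyperstability of quadratic polynomials with indefinite constant coefficient}\label{sQuad}

This section characterises the hyperstable polynomials \eqref{mech} with $R_2>0$. A congruence makes $R_2=I$. With $B=\ii J$, $C=-R_0$ and $R=R_1$ we then have $-L(-\ii\lambda)=P_R(\lambda)$, where
\begin{equation}\label{PR}
P(\lambda)=\lambda^2I+\lambda B+C,\qquad P_R(\lambda)=P(\lambda)+\ii\lambda R.
\end{equation}
The point $\mu=-\ii\lambda$ lies in the open right half-plane if and only if $\lambda\in H$. Note that each branch of $P(\lambda)$ tends to $+\infty$ as $|t|\to\infty$.

Let $\mathcal P$ be the set of real polynomials $p(\lambda)=\lambda^2+b\lambda+c$ with $b^2<4c$. Writing $p(\lambda)=(\lambda-a)^2+\delta$ with $a\in\Real$ and $\delta>0$, we see that for $\alpha\in H$ the values $p(\alpha)$ fill the open region to the right of the parabola $\{w^2:\im w=\im\alpha\}$. In other words,
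\begin{equation}\label{parab}
\{p(\alpha):p\in\mathcal P\}=\{w^2:|\im w|<\im\alpha\}.
\end{equation}
This reduces hyperstability to stability of a family of pencils. The case analysis in the proof below is modelled on that of \cite[Theorem 5.2]{SW}.

\begin{lemma}\label{test}
A polynomial $F(\lambda)=\lambda^2I+\lambda A_1+A_0$, with $A_0,A_1\in\Comp^{n,n}$, is hyperstable if and only if $F(\alpha)-p(\alpha)I$ is invertible for all $\alpha\in H$ and $p\in\mathcal P$.
\end{lemma}

\begin{proof}
For $z_{1,2}=\alpha\pm w$ the matrix in Theorem~\ref{polar} equals $F(\alpha)-w^2I$. So the condition is necessary, by \eqref{parab}.

Conversely, assume the condition. Taking $w=0$ in \eqref{parab} shows that $F(\lambda)$ is stable. Fix a unit vector $x$ and write
\[
F(\lambda)x=q(\lambda)x+\lambda u+v,\qquad u,v\perp x,
\]
with $q$ a monic quadratic. If $v\notin\Span\{u\}$, choose $y$ orthogonal to $x$ and $u$ but not to $v$; then $y^*F(\lambda)x$ is a nonzero constant. If $u=v=0$, then $q$ has no zeros in $H$ and we take $y=x$.

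There remains the case $u\neq0$, $v=-\alpha u$. If $\alpha\notin H$, take $y=u$. If $\alpha\in H$, then $q(\alpha)$ is an eigenvalue of $F(\alpha)$, so $q(\alpha)=w^2$ with $\im w\geq\im\alpha$. The polynomial $(\lambda-\alpha+w)^2-q(\lambda)$ has degree at most one and vanishes at $\alpha$, so it equals $\gamma(\lambda-\alpha)$ for some $\gamma$. For $y=x+\bar\gamma u/\|u\|^2$ we obtain $y^*F(\lambda)x=(\lambda-\alpha+w)^2$, which has no zeros in $H$.
\end{proof}

From now on $B$ and $C$ are Hermitian, $R\geq0$, and $\phi_j$, $u_j$ refer to the undamped polynomial $P(\lambda)$.

\begin{lemma}\label{slope}
If $P_R(\lambda)$ is hyperstable and $Ru_j\equiv0$, then $\phi_j'(t)\neq0$ at every $t\in\Real$ with $\phi_j(t)>0$.
\end{lemma}

\begin{proof}
The identity $P_R(\lambda)u_j(\lambda)=\phi_j(\lambda)u_j(\lambda)$ holds for complex $\lambda$ near $t$. If $\phi_j'(t)=0$, then $\phi_j(t+\ii\eta)=w^2$ with $w=\sqrt{\phi_j(t)}+O(\eta^2)$. Thus $|\im w|<\eta$ for small $\eta>0$, contrary to Lemma~\ref{test} and \eqref{parab}.
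\end{proof}

We can now state the criterion. Its sufficiency is proved by a standard type of argument from the theory of indefinite inner products.

\begin{theorem}\label{main}
Let $B,C\in\Comp^{n,n}$ be Hermitian and let $R\geq0$. The polynomial $P_R(\lambda)$ in \eqref{PR} is hyperstable with respect to $H$ if and only if
\begin{enumerate}[\rm(i)]
\item every branch $\phi_j$ of $P(\lambda)$ has a real zero, and
\item $Ru_j\equiv0$ for every $j$ with $\phi_j(0)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $p(\lambda)=\lambda^2+b\lambda+c\in\mathcal P$ put
\[
N(\lambda)=P(\lambda)-p(\lambda)I=N_0+\lambda N_1,\qquad\psi_j=\phi_j-p.
\]
The $\psi_j$ are the branches of the Hermitian pencil $N(\lambda)$. By Lemma~\ref{test}, $P_R(\lambda)$ is hyperstable if and only if $N(\lambda)+\ii\lambda R$ is stable for every $p\in\mathcal P$.

Assume (i) and (ii). Suppose first that $N_0$ is invertible and that all real zeros of each $\psi_j$ are simple. For fixed $b$ this excludes only countably many values of $c$. The set $\mathcal J=\{j:\psi_j(0)>0\}$ has as many elements as $N_0$ has positive eigenvalues.

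Let $j\in\mathcal J$. Then $\phi_j(0)>c>0$, so $Ru_j\equiv0$. By (i), $\psi_j$ is negative at some point. The first zero $t_j$ of $\psi_j$ on the way from $0$ to that point satisfies $t_j\psi_j'(t_j)<0$. For $v_j=u_j(t_j)$ we have
\begin{equation}\label{vj}
N_1v_j=-t_j^{-1}N_0v_j,\qquad Rv_j=0.
\end{equation}
If $t_j\neq t_k$, this gives $v_k^*N_0v_j=0$. If $t_j=t_k$, then $v_k^*N_0v_j=-t_j\psi_j'(t_j)\delta_{jk}$ by \eqref{der}. Hence the vectors $v_j$, $j\in\mathcal J$, span a subspace of the largest possible dimension on which $N_0$ is positive definite. Consequently $N_0$ is negative definite on its $N_0$-orthogonal complement.

Suppose that $(\alpha^{-1}N_0+N_1+\ii R)x=0$ with $\alpha\in H$ and $x\neq0$. Multiplying by $v_j^*$ and using \eqref{vj} yields $(\alpha^{-1}-t_j^{-1})v_j^*N_0x=0$ for all $j\in\mathcal J$. Therefore $x^*N_0x<0$. Multiplying by $x^*$ instead and taking the imaginary part, we reach the contradiction
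\[
0=\im(\alpha^{-1})\,x^*N_0x+x^*Rx>0.
\]

For an excluded value of $c$, Hurwitz's theorem shows that $\det(N(\lambda)+\ii\lambda R)$ is zero-free in $H$ or vanishes identically. In the latter case, for every real $t\neq0$ there is $x\neq0$ with $(N(t)+\ii tR)x=0$. Then $x^*Rx=0$, so $Rx=0$ and $N(t)x=0$. Thus $\prod_j\psi_j\equiv0$, and some branch $\phi_j$ equals $p$, contrary to (i). This proves sufficiency.

Assume now that $P_R(\lambda)$ is hyperstable. We claim that, for every $p\in\mathcal P$ with $N_0$ invertible,
\begin{equation}\label{gst}
g(\zeta,\tau):=\det(N_1-\zeta N_0+\tau R)\neq0\qquad\text{for all }\zeta,\tau\in H.
\end{equation}
For $\tau=\ii$ this is the stability of $N(\lambda)+\ii\lambda R$, with $\zeta=-1/\lambda$. Write $g=g_0(\zeta)g_1(\zeta,\tau)$, where $g_0$ has only real zeros and the polynomial $g_1$ has no factor $\zeta-\zeta_0$ with $\zeta_0\in\Real$. If $g(\zeta,\tau)=0$ with $\zeta\in\Real$ and $\tau\in H$, then $R$ annihilates the corresponding kernel vector, and so $g(\zeta,\cdot)\equiv0$. Hence $g_1(\zeta,\cdot)$ is zero-free in $H$ for real $\zeta$ with $g_0(\zeta)\neq0$. By Hurwitz's theorem the same holds for all real $\zeta$. Thus, for $\tau\in H$, the polynomial $g_1(\cdot,\tau)$ has no real zeros, and its leading coefficient is a nonzero constant. The number of its zeros in $H$ is therefore independent of $\tau\in H$. This number is zero for $\tau=\ii$, which proves \eqref{gst}.

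Let $\phi_j(0)>0$. Choose $\sigma=\pm1$ with $\sigma\phi_j'(0)\leq0$ and put
\[
b=\sigma\sqrt{\phi_j(0)},\qquad c(t)=\phi_j(t)-t^2-bt.
\]
Then $c(0)=b^2>0$ and $\sigma c'(0)<0$. For every sufficiently small $t$ with $\sigma t>0$ the following hold: $p(\lambda)=\lambda^2+b\lambda+c(t)$ belongs to $\mathcal P$; the matrix $N_0=C-c(t)I$ is invertible; the number $\gamma=-tc'(t)$ is positive; and $\phi_k(t)=\phi_j(t)$ only if $\phi_k\equiv\phi_j$.

Fix such a $t$. We have $\psi_j(t)=0$ and $\psi_j'(t)=c'(t)$. By \eqref{der}, the compression of $N_0=N(t)-tN_1$ to $U=\ker N(t)$ is $\gamma I$. So \eqref{compr} gives
\[
s^{-\dim U}g(-t^{-1}+s\zeta,\,s\tau)\longrightarrow\kappa\det(\tau R_U-\gamma\zeta I),\qquad s\downarrow0.
\]
By \eqref{gst} and Hurwitz's theorem the limit has no zeros in $H^2$. A positive eigenvalue $r$ of $R_U$ would produce the zero $(\zeta,\tau)=(\ii r/\gamma,\ii)$. Hence $R_U=0$, and $Ru_j(t)=0$ because $R\geq0$. This holds on an interval of values of $t$, and (ii) follows by analyticity.

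Finally, a branch without real zeros would be positive, would satisfy $Ru_j\equiv0$ by (ii), and would attain its minimum. Lemma~\ref{slope} rules this out, which proves (i).
\end{proof}

\begin{remark}
If $R_0\geq0$, then $\phi_j(0)\leq0$ for all $j$, so (i) and (ii) hold. This recovers \cite[Theorem 7.3]{SW} for $R_2>0$. For $R=0$ three properties can now be compared directly. The polynomial $P(\lambda)$ is stable if and only if its branches have $2n$ real zeros \emph{in total}, counting multiplicities. It is hyperstable if and only if \emph{each} branch has a real zero. It is hyperbolic if and only if all branches are negative at \emph{one common point}, see \cite[\S31]{Mar}.
\end{remark}

For real systems the parity condition of Thomson and Tait has to hold for each eigenvalue separately.

\begin{corollary}\label{even}
Let $R_2>0$ and $R_0$ be real symmetric matrices. The following are equivalent.
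\begin{enumerate}[\rm(a)]
\item There are real matrices $J=-J^\top$ and $R_1\geq0$ for which \eqref{mech} is hyperstable with respect to the open right half-plane.
\item Every negative eigenvalue of $R_2^{-1}R_0$ has even multiplicity.
\end{enumerate}
\end{corollary}

\begin{proof}
After a real congruence, $R_2=I$ and $R_0$ is diagonal. Assume (a). As $B=\ii J$, we have $P(-t)=\overline{P(t)}$, so the reflection $t\mapsto-t$ permutes the branches. Let $c>0$ be an eigenvalue of $C=-R_0$. Its multiplicity is the number of branches with $\phi_j(0)=c$. By Theorem~\ref{main}(ii) and Lemma~\ref{slope}, their slopes at $0$ are nonzero. The reflection matches the positive slopes with the negative ones, which gives (b).

Assume (b) and take $R_1=0$. Split the negative part of $R_0$ into blocks $-kI_2$. Let $J$ equal $2\sqrt k\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ on each such block, and zero elsewhere. These blocks have branches $(t\pm\sqrt k)^2$, and the other branches are nonpositive at $0$. Theorem~\ref{main} gives (a).
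\end{proof}

\begin{example}
Let $k_1,k_2>0$ and $g\in\Real$. The polynomial
\[
L(\mu)=\begin{bmatrix}\mu^2-k_1&g\mu\\-g\mu&\mu^2-k_2\end{bmatrix},\qquad\det L(\mu)=\mu^4+(g^2-k_1-k_2)\mu^2+k_1k_2,
\]
is stable with respect to the open right half-plane whenever $|g|\geq\sqrt{k_1}+\sqrt{k_2}$. If $k_1\neq k_2$, no value of $g$ makes it hyperstable there.
\end{example}

Call $P(\lambda)$ \emph{irreducible} if $B$ and $C$ have no common invariant subspace other than $\{0\}$ and $\Comp^n$. Since $P(\lambda)$ is monic, this means that no multiplication by constant invertible matrices brings it to a nontrivial block triangular form. Thus \cite[Proposition 3.5]{SW} gives no information about irreducible polynomials.

\begin{example}\label{three}
Take $R_2=I_3$, $R_1=0$ and
\[
J=\begin{bmatrix}0&3&0\\-3&0&1\\0&-1&0\end{bmatrix},\qquad R_0=\diag(-1,-1,2).
\]
For real $t\neq0$ the matrix $P(t)$ is tridiagonal with nonzero off-diagonal entries, so its eigenvalues are simple. At $t=0$ the two upper branches cross with slopes $\pm3$. One of them is therefore the middle eigenvalue for $t>0$, and the other is the middle eigenvalue for $t<0$. The leading principal minors of $P(\pm1)$ are $2,-5,3$, so both matrices have two negative eigenvalues. Hence every branch has a zero, and $L(\mu)$ is hyperstable with respect to the open right half-plane.

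Its numerical range meets that half-plane, since $e_1^*L(\mu)e_1=\mu^2-1$. Moreover, $P(\lambda)$ is irreducible. Indeed, a common invariant subspace of $B$ and $C$, or else its orthogonal complement, contains $e_3$, and then also $e_2$ and $e_1$.
\end{example}

\section{The codimension of the set of hyperstable quadratic polynomials}\label{sCodim}

We now put $R=0$ and count the conditions that hyperstability imposes. Let $\mathcal S_\eps$ be the set of polynomials $\lambda^2I+\lambda B+C$, Hermitian over $\Field$, with $2n$ distinct real eigenvalues and sign sequence $\eps$. It is open in the real vector space of pairs $(B,C)$, and all its members are stable. Let $\mathcal H_\eps\subseteq\mathcal S_\eps$ consist of the hyperstable ones. By the Tarski--Seidenberg theorem $\mathcal H_\eps$ is semialgebraic, so its dimension is the largest dimension of a smooth submanifold contained in it.

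For $\lambda_k<t<\lambda_{k+1}$ the matrix $P(t)$ has $-(\eps_1+\dots+\eps_k)$ negative eigenvalues. So $\mathcal S_\eps$ is empty unless all partial sums of $\eps$ are nonpositive and the total sum is zero. We call such sequences \emph{admissible}; there are $\frac1{n+1}\binom{2n}n$ of them. Put
\[
\inv(\eps)=\#\{(k,l):k<l,\ \eps_k=1,\ \eps_l=-1\}.
\]

We need a splitting lemma of Motzkin--Taussky type. The use of Liouville's theorem in its proof is borrowed from Kato's proof of their theorem \cite[Chapter II, \S2]{Kato}.

\begin{lemma}\label{split}
Let $X,Y$ be Hermitian matrices with $Y$ invertible. If $X+\zeta Y$ has no real eigenvalue for any $\zeta\in H$, then $X$ commutes with the projection $\Pi_+$ onto the positive spectral subspace of $Y$.
\end{lemma}

\begin{proof}
By taking adjoints, the assumption holds for all nonreal $\zeta$. For such $\zeta$ let $\Pi(\zeta)$ be the Riesz projection of $X+\zeta Y$ for the eigenvalues $m$ with $\im m/\im\zeta>0$. It is holomorphic on $\Comp\setminus\Real$.

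Let $m_j(t)$ and $w_j(t)$ be the branches and orthonormal eigenvectors of $X+tY$. The assumption and Lemma~\ref{crit} show that no $m_j'$ vanishes on $\Real$. Hence, near the real axis,
\[
\Pi(\zeta)=\sum_{j:\,m_j'>0}w_j(\zeta)w_j(\bar\zeta)^*,
\]
and $\Pi$ extends to an entire function.

If $m$ is an eigenvalue of $X+\zeta Y$ with unit eigenvector $x$, then
\[
\im m/\im\zeta=x^*Yx=m/\zeta+O(|\zeta|^{-1}).
\]
So for large $|\zeta|$, $\Pi(\zeta)$ is the Riesz projection of $Y+\zeta^{-1}X$ for the eigenvalues close to the positive spectrum of $Y$. Thus $\Pi(\zeta)\to\Pi_+$ as $\zeta\to\infty$, and $\Pi\equiv\Pi_+$ by Liouville's theorem. It follows that $\Pi_+$ commutes with $X+\zeta Y$, and hence with $X$.
\end{proof}

By the rule of von Neumann and Wigner \cite{vNW}, a single crossing of branches is one real condition for $\Field=\Real$ and two for $\Field=\Comp$. We show that hyperstability forces $\inv(\eps)$ crossings, that the resulting conditions are independent, and that near a suitable diagonal polynomial they suffice.

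\begin{theorem}\label{codim}
Let $\eps\in\{-1,1\}^{2n}$ be admissible. Put $\beta=1$ if $\Field=\Real$ and $\beta=2$ if $\Field=\Comp$.
\begin{enumerate}[\rm(i)]
\item The set $\mathcal H_\eps$ is nonempty and has codimension exactly $\beta\inv(\eps)$ in $\mathcal S_\eps$.
\item It contains an irreducible polynomial if and only if $\eps_1+\dots+\eps_k<0$ for all $1\leq k<2n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the forced crossings.} Let $P\in\mathcal H_\eps$. By Theorem~\ref{main} each branch has a zero. All these zeros are simple and the branches tend to $+\infty$, so each branch has at least two. As there are $2n$ in total, $\phi_j$ has exactly two zeros $a_j^-<a_j^+$, with signs $-1$ and $1$. Hence
\[
\mathcal I=\{(j,k):a_j^+<a_k^-\}
\]
has $\inv(\eps)$ elements. By Lemma~\ref{slope}, $\phi_j'>0$ to the right of $a_j^+$ and $\phi_j'<0$ to the left of $a_j^-$. So for $(j,k)\in\mathcal I$ there is $t_{jk}\in(a_j^+,a_k^-)$ with
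\[
\phi_j(t_{jk})=\phi_k(t_{jk})>0,\qquad\phi_j'(t_{jk})>0>\phi_k'(t_{jk}).
\]
On the space of pencils $E(\lambda)=\lambda E_1+E_0$ that are Hermitian over $\Field$, define the real-linear map
\[
\Lambda E=\bigl(u_j(t_{jk})^*E(t_{jk})u_k(t_{jk})\bigr)_{(j,k)\in\mathcal I}\in\Field^{\mathcal I}.
\]

\emph{Step 2: tangent vectors lie in $\ker\Lambda$.} Let $P_s=P+sE+o(s)$ belong to $\mathcal H_\eps$ for small $s>0$. Fix $(j,k)\in\mathcal I$ and put $t=t_{jk}$, $\rho=\phi_j(t)$ and $U=\ker(P(t)-\rho I)$. Let $X$ and $Y$ be the compressions of $E(t)$ and $P'(t)$ to $U$. By \eqref{der}, $Y$ is diagonal in the basis formed by the vectors $u_l(t)\in U$, with entries $\phi_l'(t)$. These are nonzero by Lemma~\ref{slope}.

For $\xi\in\Real$ and small $s$, the polynomial $p_s(\lambda)=(\lambda-t)^2+\rho+s\xi$ belongs to $\mathcal P$. By \eqref{compr},
\[
s^{-\dim U}\det\bigl(P_s(t+s\zeta)-p_s(t+s\zeta)I\bigr)\longrightarrow\kappa\det(X+\zeta Y-\xi I).
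\]
The limit is a nonzero polynomial in $\zeta$. By Lemma~\ref{test} and Hurwitz's theorem it has no zeros in $H$. As $\xi$ is arbitrary, Lemma~\ref{split} applies. The vectors $u_j(t)$ and $u_k(t)$ lie in the positive and the negative spectral subspace of $Y$, respectively, so $u_j(t)^*E(t)u_k(t)=0$. Thus $\Lambda E=0$.

\emph{Step 3: $\Lambda$ is onto.} Suppose that $\gamma_{jk}\in\Field$ satisfy $\re\sum_{\mathcal I}\bar\gamma_{jk}(\Lambda E)_{jk}=0$ for all $E$. Put
\[
Z_{jk}=\gamma_{jk}\,u_j(t_{jk})u_k(t_{jk})^*+\bar\gamma_{jk}\,u_k(t_{jk})u_j(t_{jk})^*,\qquad Z(t)=\sum_{(j,k)\in\mathcal I}\frac{Z_{jk}}{t-t_{jk}}.
\]
Taking $E_1=0$ gives $\tr(E_0\sum Z_{jk})=0$ for all Hermitian $E_0$ over $\Field$, so $\sum Z_{jk}=0$. Each $Z_{jk}$ commutes with $C+t_{jk}B$. Therefore
\[
[P(t),Z(t)]=\sum_{(j,k)\in\mathcal I}\frac{[C+tB,Z_{jk}]}{t-t_{jk}}=\sum_{(j,k)\in\mathcal I}[B,Z_{jk}]=0.
\]
For $(j,k)\in\mathcal I$ we have $\phi_j\not\equiv\phi_k$, and it follows that $u_j(t)^*Z(t)u_k(t)\equiv0$. Multiply by $t-t_{jk}$ and let $t\to t_{jk}$. Since the vectors $u_l(t_{jk})$ are orthonormal and $(k,j)\notin\mathcal I$, the limit is $\gamma_{jk}$. So all $\gamma_{jk}$ vanish.

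By Steps 2 and 3, every smooth submanifold contained in $\mathcal H_\eps$ has codimension at least $\beta\inv(\eps)$.

\emph{Step 4: a manifold of this codimension.} Choose real numbers $\lambda_1<\dots<\lambda_{2n}$. Let $a_1^-<\dots<a_n^-$ be those with $\eps_k=-1$, and $a_1^+<\dots<a_n^+$ the others. Admissibility gives $a_j^-<a_j^+$. Put
\[
p_j(\lambda)=(\lambda-a_j^-)(\lambda-a_j^+),\qquad P_0(\lambda)=\diag(p_1(\lambda),\dots,p_n(\lambda))=\lambda^2I+\lambda B_0+C_0.
\]
Then $P_0\in\mathcal H_\eps$, and we let $\mathcal I$ refer to $P_0$. The diagonal entries of $B_0$ are distinct. For $j<k$ the difference $p_j-p_k$ has a single zero $t_{jk}$, which is real. If $(j,k)\notin\mathcal I$, then $a_j^-<a_k^-<t_{jk}<a_j^+<a_k^+$, so $p_j(t_{jk})<0$. We choose the $\lambda_k$ so that no three of the $p_j$ agree at any point. This is possible, as it only requires that no three of the points $(a_j^-+a_j^+,\,a_j^-a_j^+)$ be collinear.

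Let $(j,k)\in\mathcal I$. For $P$ near $P_0$ and real $(t,\rho)$ near $(t_{jk},p_j(t_{jk}))$, the principal submatrix of $P(t)-\rho I$ on the indices other than $j,k$ is invertible. Let $S$ be its $2\times2$ Schur complement. Since $P_0$ is diagonal, $S$ agrees to first order with the principal submatrix on $j,k$. As $p_j'(t_{jk})\neq p_k'(t_{jk})$, setting both diagonal entries of $S$ to zero determines $t=t_{jk}(P)$ and $\rho=\rho_{jk}(P)$ as analytic functions of $P$. The off-diagonal entry of $S$ then becomes an analytic function $g_{jk}(P)\in\Field$, whose differential at $P_0$ is $E\mapsto e_j^*E(t_{jk})e_k$.

By the implicit function theorem, the equations $g_{jk}(P)=0$, $(j,k)\in\mathcal I$, define near $P_0$ a manifold $\mathcal M\subseteq\mathcal S_\eps$ of codimension $\beta\inv(\eps)$. On $\mathcal M$ the entries $C_{jk}=\overline{C_{kj}}$, $(j,k)\in\mathcal I$, are functions of the remaining entries of $B$ and $C$, which are free. For $P\in\mathcal M$ and $(j,k)\in\mathcal I$, the matrix $P(t_{jk}(P))-\rho_{jk}(P)I$ has a two-dimensional kernel.

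\emph{Step 5: all $P\in\mathcal M$ close to $P_0$ are hyperstable.} Suppose not. By Lemma~\ref{test} there are $P_m=\lambda^2I+\lambda B_m+C_m\in\mathcal M$ tending to $P_0$, points $\alpha_m\in H$, polynomials $q_m\in\mathcal P$ and unit vectors $x_m\in\Comp^n$ with
\begin{equation}\label{bad}
P_m(\alpha_m)x_m=q_m(\alpha_m)x_m.
\end{equation}
The real polynomial $x_m^*P_m(\lambda)x_m-q_m(\lambda)$ has degree at most one and a nonreal zero, so it vanishes. Passing to a subsequence, let $x_m\to x$ and $\alpha_m\to\alpha\in\Comp\cup\{\infty\}$. Then $q_m\to q:=x^*P_0x$, and $q\geq0$ on $\Real$. Each $p_j$ takes negative values, so $x$ has at least two nonzero coordinates. Equivalently,
\begin{equation}\label{noteig}
x\text{ is not an eigenvector of }B_0.
\end{equation}
Since $x_m$ is an eigenvector of $B_m+\alpha_m^{-1}C_m$, this excludes $\alpha=\infty$. Thus $P_0(\alpha)x=q(\alpha)x$. It follows that $x$ has exactly two nonzero coordinates $j<k$, that $\alpha=t_{jk}$, and that $p_j(t_{jk})=q(t_{jk})\geq0$. Hence $(j,k)\in\mathcal I$.

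Put $t_m=t_{jk}(P_m)$, and let $\Pi_m$ be the orthogonal projection onto the kernel of $P_m(t_m)-\rho_{jk}(P_m)I$. These projections tend to the one onto $\Span\{e_j,e_k\}$. Substitute
\[
P_m(\alpha_m)=P_m(t_m)+(\alpha_m-t_m)B_m+(\alpha_m^2-t_m^2)I
\]
in \eqref{bad} and apply $\Pi_m$. Since $\alpha_m\neq t_m$, the vector $\Pi_mB_mx_m$ is a multiple of $\Pi_mx_m$. In the limit, $B_0x$ and $x$ are linearly dependent, contrary to \eqref{noteig}. This completes the proof of (i).

\emph{Step 6: proof of} (ii). If all the partial sums in (ii) are negative, then $a_{j+1}^-<a_j^+$, that is, $(j,j+1)\notin\mathcal I$ for all $j<n$. So there is $P\in\mathcal M$ arbitrarily close to $P_0$ with $B=B_0$ and all $C_{j,j+1}\neq0$. An invariant subspace of $B_0$ is spanned by coordinate vectors. If it is also invariant under $C$ and contains $e_j$, it contains the neighbours of $e_j$. Hence $P$ is irreducible.

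Conversely, let $P\in\mathcal H_\eps$ and $\eps_1+\dots+\eps_k=0$ for some $1\leq k<2n$. After a real shift of the variable we have $\lambda_k<0<\lambda_{k+1}$, and so $C=P(0)\geq\delta I$ for some $\delta>0$. Let $\alpha\in H$ and let $x$ be a unit eigenvector of $C+\alpha B$. Its eigenvalue is $c+\alpha b$, where $b=x^*Bx$ and $c=x^*Cx$. Lemma~\ref{test} gives $b^2\geq4c\geq4\delta$. Thus $C+\alpha B$ has no real eigenvalues. Letting $\alpha\to\infty$ in $B+\alpha^{-1}C$ shows also that $B$ is invertible. Moreover, $B$ is indefinite, since otherwise $P(t)>0$ on one of the half-axes $t\geq0$, $t\leq0$. By Lemma~\ref{split}, the positive spectral subspace of $B$ is a nontrivial common invariant subspace of $B$ and $C$.
\end{proof}

\section{Hyperstability of Hermitian polynomials of arbitrary degree}\label{sAll}

In this last section the degree $d\geq2$ is arbitrary, and the leading coefficient may be indefinite. Let $\mathcal S_{\eps,\nu}$ be the open set of $n\times n$ polynomials of degree $d$, Hermitian over $\Field$, which have $nd$ distinct real eigenvalues, sign sequence $\eps$, and a leading coefficient with $\nu$ negative eigenvalues. Measure means Lebesgue measure on the real vector space of Hermitian coefficients $(A_0,\dots,A_d)$.

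\begin{theorem}\label{anti}
Let $d\geq2$, $\eps\in\{-1,1\}^{nd}$ and $0\leq\nu\leq n$. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item The hyperstable polynomials in $\mathcal S_{\eps,\nu}$ contain a nonempty open set.
\item The hyperstable polynomials in $\mathcal S_{\eps,\nu}$ form a set of positive measure.
\item $\eps_{k+n}=-\eps_k$ for $1\leq k\leq n(d-1)$, and exactly $\nu$ of the last $n$ signs are negative.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b).

(b)$\Rightarrow$(c). Put $G(t,\tau)=\tau P(t)-P'(t)$ and $g=\det G$. We first show that for almost every $P$,
\begin{equation}\label{smooth}
g,\ \partial_\tau g\text{ and }\partial_tg\text{ have no common zero in }\Real^2.
\end{equation}
Fix $(t,\tau)\in\Real^2$. As $d\geq2$, the linear map
\[
P\mapsto(G,\partial_\tau G,\partial_tG)=\bigl(\tau P(t)-P'(t),\ P(t),\ \tau P'(t)-P''(t)\bigr)
\]
is onto the space of triples $(X,Y,Z)$ of Hermitian matrices over $\Field$. A common zero at $(t,\tau)$ means $\det X=\tr(Y\adj X)=\tr(Z\adj X)=0$. These equations define a set of codimension at least three. Indeed, matrices $X$ of corank one have codimension one, and for them $Y$ and $Z$ each satisfy a nontrivial linear equation. Matrices $X$ of larger corank already have codimension at least three. Letting $(t,\tau)$ vary, we see that \eqref{smooth} fails only on a semialgebraic set of positive codimension. By (b) we may therefore fix a hyperstable $P\in\mathcal S_{\eps,\nu}$ satisfying \eqref{smooth}.

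The real polynomial $g$ has no zeros in $H^2$. Indeed, suppose that $G(\lambda,\tau)x=0$ with $\lambda,\tau\in H$ and $x\neq0$. Choose $y$ so that $p=y^*Px$ has no zeros in $H$. Then $\tau=p'(\lambda)/p(\lambda)=\sum(\lambda-a)^{-1}$, summed over the zeros $a$ of $p$. This gives $\im\tau\leq0$, a contradiction.

For real $t$ we have
\[
g(t,\tau)=\tau^n\det P(t)-\tau^{n-1}(\det P)'(t)+\cdots.
\]
So $g(t,\cdot)$ has degree $n-1$ if $t$ is an eigenvalue, and degree $n$ otherwise. Its zeros are real, by Hurwitz's theorem. They are also simple. For at a multiple zero $\tau_0$ we would have $\partial_tg\neq0$ by \eqref{smooth}. Near that point the zero set of $g$ would be a graph $\lambda=h(\tau)$, with $h$ nonconstant, real on the real axis, and $h'(\tau_0)=0$. By Lemma~\ref{crit} this graph would meet $H^2$.

To include $\tau=\infty$, put
\[
F(t,\theta)=\cos\theta\,P(t)-\sin\theta\,P'(t),\qquad f=\det F.
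\]
Then $f(t,\theta)=\sin^n\theta\,g(t,\cot\theta)$ when $\sin\theta\neq0$, while
\begin{equation}\label{atzero}
f(t,0)=\det P(t),\qquad\partial_\theta f(t,0)=-(\det P)'(t).
\end{equation}
Hence, for every real $t$, the function $f(t,\cdot)$ has exactly $n$ real zeros modulo $\pi$, all simple. The zero set of $f$ in $\Real^2$ thus consists of the graphs of smooth functions $\theta_k:\Real\to\Real$, $k\in\mathbb Z$, with
\[
\theta_{k+1}<\theta_k,\qquad\theta_{k+n}=\theta_k-\pi.
\]
By \eqref{atzero}, these graphs meet the axis $\theta=0$ exactly at the eigenvalues of $P(\lambda)$, always with slope $1$. So they cross it upwards, one after another in the order of their indices. We may shift the indices so that $\theta_k(\lambda_k)=0$ for $k=1,\dots,nd$.

As the zeros are simple, the kernel of $F(t,\theta_k(t))$ is spanned by a single unit vector $x_k(t)$, and
\[
r_k(t):=-x_k^*(\partial_\theta F)x_k=x_k^*\bigl(\sin\theta_k\,P(t)+\cos\theta_k\,P'(t)\bigr)x_k\neq0.
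\]
The function $r_k$ is continuous on $\Real$, and at $\lambda_k$ its sign is $\eps_k$. Since $r_{k+n}=-r_k$, we obtain $\eps_{k+n}=-\eps_k$.

Now let $t>\lambda_{nd}$. Then $\theta_{nd}(t)>0>\theta_{nd+1}(t)$, so $\theta_k(t)\in(0,\pi)$ for $n(d-1)<k\leq nd$. For these $k$ we have $P'(t)x_k=\cot\theta_k\,P(t)x_k$, with distinct real numbers $\cot\theta_k$. So these $n$ vectors are $P(t)$-orthogonal, and $x_k^*P(t)x_k=r_k\sin\theta_k$ has sign $\eps_k$. The inertia of $P(t)$, which equals that of $A_d$, is therefore given by the last $n$ signs.

(c)$\Rightarrow$(a). Put
\begin{equation}\label{model}
p_j(\lambda)=\prod_{l=0}^{d-1}(\lambda-j-ln),\qquad P_0(\lambda)=\diag\bigl(\eps_{n(d-1)+j}\,p_j(\lambda)\bigr)_{j=1}^n.
\end{equation}
By (c), $P_0\in\mathcal S_{\eps,\nu}$. Suppose that Hermitian polynomials $P_m\to P_0$ of degree $d$ violate \eqref{HS} at unit vectors $x_m$. We may assume that $x_m\to x$.

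If $x$ is a multiple of $e_j$, the real polynomials $x_m^*P_mx_m$ tend to $\pm p_j$. For large $m$ they have only real zeros, a contradiction. Otherwise $x$ has two nonzero coordinates $j,k$. The zeros of $p_j$ and $p_k$ strictly interlace, so by the Hermite--Biehler theorem one of $p_j\pm\ii p_k$ has all its $d$ zeros in the open lower half-plane. This polynomial equals $y^*P_0x$ for some $y$. Then $y^*P_mx_m$ has no zeros in $H$ for large $m$, again a contradiction.
\end{proof}

For a positive definite leading coefficient, the first implication of \cite[Proposition 3.2]{SW}, from the numerical range condition to hyperstability, can therefore be reversed almost everywhere.

\begin{corollary}\label{ae}
Let $d\geq2$. For almost every $n\times n$ polynomial $P(\lambda)$ of degree $d$ that is Hermitian over $\Field$ and has $A_d>0$, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item $P(\lambda)$ is hyperbolic.
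\item The numerical range of $P(\lambda)$ does not meet $H$.
\item $P(\lambda)$ is hyperstable with respect to $H$.
\end{enumerate}
\end{corollary}

\begin{proof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) always hold. Under (c) the real polynomial $\det P(\lambda)$ has only real zeros, and outside a null set they are distinct. By Theorem~\ref{anti} with $\nu=0$, outside a further null set the sign sequence consists of $d$ constant blocks of length $n$ with alternating signs, the last block being positive. Follow the number of negative eigenvalues of $P(t)$ as $t$ decreases from $+\infty$. After each block $P(t)$ is definite, with the sign reversed. So $x^*P(t)x$ changes sign $d$ times for every $x\neq0$.
\end{proof}

The exceptional set cannot be omitted, even for irreducible polynomials, by Example~\ref{three}. Neither can the assumption $A_d>0$ be dropped from (c)$\Rightarrow$(b).

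\begin{example}
In \eqref{model} take $n=3$ and $P_0=\diag(p_1,-p_2,p_3)$. For $\lambda\in H$ the argument of $\lambda-a$ increases from $0$ to $\pi$ as $a$ runs through $\Real$. So the arguments of $p_1(\lambda),p_2(\lambda),p_3(\lambda)$ increase in this order, by less than $\pi$ in total. Hence $0$ is an interior point of the triangle with vertices $p_1(\lambda),-p_2(\lambda),p_3(\lambda)$, which is the numerical range of the matrix $P_0(\lambda)$. It follows that all Hermitian polynomials near $P_0$ have the point $\ii$ in their numerical range, although they are hyperstable.
\end{example}

We have not treated singular leading coefficients. For $d\geq3$ we also leave open the exact codimension of the exceptional set in Corollary~\ref{ae}.

\end{document}
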